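# Unfounded Sets and Faster Well-Founded Semantics for Ground Programs with Large Count and Sum Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

Alviano, Calimeri, Faber, Leone, and Perri proved that the well-founded model of a ground program with monotone and antimonotone aggregates is computable in polynomial time. For the usual aggregate functions, the best earlier bound known to us is $O(nm)$, where $n$ is the number of atoms and $m$ is the size of the program. We give a deterministic algorithm running in time $O(m+ng\log^2 n)$. It covers #count, #sum with arbitrary non-negative weights, and the monotone forms of #min and #max. It also covers #times over the positive integers, at an additional logarithmic cost per tuple.

If every tuple of a monotone aggregate depends on a single atom, then $g$ is at most the total number of atoms, rules and aggregates, however long the rules and aggregates are. Otherwise, $g$ also counts the composite conditions inside monotone aggregates. For programs without #times having $g=O(n)$ and $m=\Theta(n^2)$, the bound drops from $O(n^3)$ to $O(n^2\log^2 n)$, which is nearly linear in the input size. Recursion through negation and through aggregates is unrestricted. The algorithm extends to nonmonotone sums with weights of both signs, provided that each of their tuples depends on a single atom.

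## 1. Introduction

Logic programming describes a problem by rules, and uses default negation to express conclusions that further information may defeat. The well-founded semantics (Van Gelder, Ross, & Schlipf, 1991) gives every such program one three-valued model. This model is used for answering queries, and also for simplifying a program before its answer sets are searched for. The time needed to compute it is therefore a basic question.

Aggregates let a single literal count or weigh a whole set of atoms. Alviano, Calimeri, Faber, Leone, and Perri (2011) extended unfounded sets to the class $\mathrm{LP}^{\mathcal A}_{m,a}$ of programs whose aggregates are monotone or antimonotone. Their main complexity result (Theorem 21) states that the well-founded model of a ground $\mathrm{LP}^{\mathcal A}_{m,a}$ program is computable in polynomial time, if the aggregate functions are. Tractability also follows from the work of Pelov, Denecker, and Bruynooghe (2007).

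The method of Alviano et al. computes a greatest unfounded set $O(n)$ times, where $n$ is the number of atoms. For the usual aggregate functions, counters make each computation linear in the size $m$ of the program (Dowling & Gallier, 1984; Simons, Niemelä, & Soininen, 2002). The total is $O(nm)$, as for the alternating fixpoint of Van Gelder (1993). Better bounds are known for aggregate-free programs with at most one or two positive atoms per body (Berman, Schlipf, & Franco, 1995; Lonc & Truszczyński, 2001). They do not apply to a recursive sum, which may depend positively on every atom of the program.

In this paper we improve the $O(nm)$ bound for programs with large aggregates. When looking for an unfounded set of at most $k$ atoms, we replace each sum by an estimate that reads only $O(k)$ of its atoms. The estimate never causes a derivable atom to be declared false, and never hides an unfounded set of that size. The atoms to be read change during the computation, but we can keep track of them in total time $O(n\log^2 n)$ per sum.

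Our contributions are the following.

- We compute the well-founded model in time $O(m+ng\log^2 n)$ for ground programs with #count, non-negative #sum, and monotone #min and #max aggregates. Products of positive integers add a logarithmic cost per tuple (Theorem 8). The parameter $g$ counts atoms, certain rules, monotone aggregates, and composite conditions inside these aggregates, each of them once (Definition 4). We always have $g=O(m)$, and the bound improves on $O(nm)$ when $m/g$ grows faster than $\log^2 n$.

- We obtain time $O(m+n^2\log^2 n)$ for such programs when there are no products, there are $O(n)$ rules and aggregates, and every tuple of a monotone aggregate depends on a single atom (Corollary 9). For $m=\Theta(n^2)$, the earlier bound is cubic.

- We show how to add arbitrary monotone and antimonotone aggregates through their evaluation procedures. This recovers polynomial time on the whole class of Alviano et al., although we claim no speed-up for these further aggregates (Theorem 10).

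- We extend the improved bound beyond $\mathrm{LP}^{\mathcal A}_{m,a}$, to sums with weights of both signs whose tuples depend on single atoms (Theorem 11).

Section 2 recalls the language and its semantics. Section 3 represents programs by threshold networks, and Section 4 shows how to find unfounded atoms in these networks. The main theorem is proved in Section 5 and extended in Section 6. Section 7 discusses earlier work and the ideas we take from it, and Section 8 concludes.

## 2. The $\mathrm{LP}^{\mathcal A}_{m,a}$ Language

We recall the notions of Alviano et al. (2011) that we need, and then introduce the parameters of our analysis. All programs are finite and ground.

### 2.1 Syntax

An *element* is a pair $\langle \tau : C\rangle$, where $\tau$ is a tuple of constants and $C$ is a conjunction of atoms, viewed as a set. An *aggregate* has the form $f(E)\prec b$. Here $E$ is a finite set of elements, $f$ is a partial function from multisets to integers, ${\prec}\in\{<,\le,>,\ge\}$, and $b$ is an integer. A *literal* is an atom $a$, a negated atom $\mathtt{not}\ a$, or an aggregate. A *rule* consists of a head atom and a set of body literals, and a *program* $\mathcal P$ is a set of rules.

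We write $A$ for the set of atoms occurring in $\mathcal P$. All other atoms are false in the well-founded model and are ignored.

A set $S\subseteq A$ *satisfies* $a$ if $a\in S$, and satisfies $\mathtt{not}\ a$ otherwise. It *selects* a tuple $\tau$ of $E$ if $C\subseteq S$ for some $\langle\tau:C\rangle\in E$. It satisfies $f(E)\prec b$ if $f$ is defined on the multiset of first components of the selected tuples, and its value $z$ there has $z\prec b$. We write $S\models\ell$ if $S$ satisfies $\ell$.

A literal is *monotone* if its satisfaction is preserved under enlarging $S$, and *antimonotone* if it is preserved under shrinking $S$. In an $\mathrm{LP}^{\mathcal A}_{m,a}$ program, every literal is of one of these two kinds. A literal of both kinds is constant, and may be assigned to either kind without affecting the semantics.

### 2.2 Unfounded Sets and Well-Founded Semantics

An *interpretation* is a pair $I=(T,F)$ of disjoint subsets of $A$, its true and its false atoms. Interpretations are ordered by componentwise inclusion. A literal is *true* in $I$ if all sets $S$ with $T\subseteq S\subseteq A\setminus F$ satisfy it, and *false* in $I$ if none does. Consequently:

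- a monotone literal $\ell$ is true exactly when $T\models \ell$, and false exactly when $A\setminus F\not\models\ell$;
- an antimonotone literal $\ell$ is true exactly when $A\setminus F\models \ell$, and false exactly when $T\not\models\ell$.

We call a rule *blocked* by $T$ if $T$ fails to satisfy one of its antimonotone body literals. Definition 1 of Alviano et al. then reads as follows.

**Definition 1 (Unfounded Set)** A set $X\subseteq A$ is unfounded for $\mathcal P$ with respect to $(T,F)$ if every rule with head in $X$ is blocked by $T$ or has a monotone body literal that $A\setminus(F\cup X)$ does not satisfy.

Let $GUS_{\mathcal P}(I)$ be the union of all unfounded sets with respect to $I$. Let $\mathcal T_{\mathcal P}(I)$ be the set of heads of rules whose body literals are all true in $I$, and put
$$\mathcal W_{\mathcal P}(I)=(\mathcal T_{\mathcal P}(I),\,GUS_{\mathcal P}(I)).$$
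Alviano et al. (Theorems 7 and 8) prove that $\mathcal W_{\mathcal P}$ is monotone on interpretations, and that its iterates from $(\emptyset,\emptyset)$ are interpretations. Their limit is the least fixpoint of $\mathcal W_{\mathcal P}$. It is called the *well-founded model*, and we denote it by $WF(\mathcal P)$.

### 2.3 Common Aggregates and Size Parameters

The next definition lists all the aggregates classified as monotone or antimonotone in Table 1 of Alviano et al.

**Definition 2 (Common Aggregate)** The *common monotone* aggregates are:

- #count, #sum over non-negative integers, #times over positive integers, and #max, each with $>$ or $\ge$;
- #min with $<$ or $\le$.

The *common antimonotone* aggregates are #count, #sum over non-negative integers, and #times over positive integers, each with $<$ or $\le$. The empty product is $1$, while #min and #max are undefined on the empty multiset.

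**Definition 3 (Flat Aggregate)** An aggregate is *flat* if each of its tuples occurs in only one element, and the conjunction of that element is a single atom.

We put $n=|A|$ and assume $n\ge2$. The size $m$ is the total number of occurrences of atoms, constants and aggregate functions in $\mathcal P$. We write $m_\times$ for the total number of tuples in #times aggregates, and let $K\ge 2$ bound the absolute values of all integers in $\mathcal P$.

**Definition 4 (Gate Count)** A rule is *compound* if its body contains a monotone aggregate or at least two positive atoms. The number $g$ is the sum of:

1. the number $n$ of atoms;
2. the number of compound rules;
3. the number of occurrences of monotone aggregates;
4. within those occurrences, the number of tuples having several elements, plus the number of elements whose conjunction is not a single atom.

Thus $n\le g=O(m)$. Antimonotone literals contribute nothing to items 2–4, and a flat monotone aggregate contributes $1$ to items 3–4, whatever its length.

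**Example 1** Consider a weighted variant of the Attacks problem of Alviano et al., in which players also support each other. Player $x$ wins if the winners give $x$ a total support of at least $\alpha_x$ and inflict on $x$ a total damage of at most $\beta_x$. For $p$ players and non-negative integers $s_{yx}$ and $d_{yx}$, there is one rule for each $x$:
$$
\begin{aligned}
win(x)\ \text{:-}\ \ &\#\mathtt{sum}\{\langle s_{yx},y: win(y)\rangle \mid 1\le y\le p\}\ge\alpha_x,\\
&\#\mathtt{sum}\{\langle d_{yx},y: win(y)\rangle \mid 1\le y\le p\}\le\beta_x .
\end{aligned}
$$
Here $n=p$, $g=3p$ and $m=\Theta(p^2)$. Our bound is $O(p^2\log^2p)$, whereas $nm=\Theta(p^3)$.

Time is measured on a random access machine with unit-cost arithmetic on integers of $O(\log(mK))$ bits. We assume that the atoms are numbered consecutively and that the elements of each aggregate are grouped by tuple.

All common aggregates can be put in the same form.

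**Lemma 1** For each common monotone aggregate, one can compute non-negative integer weights for its tuples and an integer $\theta$ with the following property: a set $S$ satisfies the aggregate if and only if the tuples selected by $S$ have total weight at least $\theta$. The same holds for each common antimonotone aggregate, with "less than $\theta$". All numbers have $O(\log(mK))$ bits, and the whole program is processed in time $O(m+m_\times\log(mK))$.

**Proof.** Each common antimonotone aggregate is the complement of a common monotone one. Strict comparisons can be removed by changing $b$ by one. The claim is then immediate for #count and #sum. For $\#\mathtt{max}\,E\ge b$, take $\theta=1$, and give weight $1$ to the tuples whose first component is at least $b$ and weight $0$ to the others. The case of #min is symmetric.

Consider $\#\mathtt{times}\,E\ge b$, with $d$ tuples. If $b\le1$, take $\theta$ and all weights to be $0$. Otherwise let $Q=(2d+3)b$. For a positive integer $z$, let $\kappa(z)$ be a non-negative integer with $|\kappa(z)-Q\ln z|\le1$. Give weight $\kappa(z)$ to each tuple with first component $z$, and put $\theta=\kappa(b)-d-1$.

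If the product of the selected values is at least $b$, their total weight is at least $Q\ln b-d\ge\theta$. Otherwise the product is at most $b-1$, and the total weight is at most
$$Q\ln(b-1)+d\ \le\ Q\ln b-Q/b+d\ \le\ \kappa(b)-d-2\ <\ \theta .$$

To compute $\kappa(z)$, write $z=2^ey$ with $1\le y<2$. For $1\le y\le 2$ we have $\ln y=2\sum_{j\ge0}\xi^{2j+1}/(2j+1)$, where $0\le\xi=(y-1)/(y+1)\le1/3$. Hence $O(\log(mK))$ terms of the series for $\ln y$ and $\ln 2$, evaluated with $O(\log(mK))$ bits, give $Q\ln z$ within $1/2$. We round to the nearest non-negative integer. □

## 3. Threshold Networks

In this section we isolate the part of a program that matters for finding unfounded sets.

**Definition 5 (Threshold Network)** A threshold network consists of a set $V$ of atoms and, for each $a\in V$, a separate rooted tree, whose nodes are the *gates of $a$*. Each gate $\gamma$ has:

- a set $In(\gamma)\subseteq V$ of *inputs*, with integer weights $w_\gamma(x)\ge0$;
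- a threshold $\theta_\gamma\in\mathbb Z\cup\{\infty\}$;
- an integer weight $\omega_\gamma\ge 0$, unless $\gamma$ is a root.

For $R\subseteq In(\gamma)$ we write $w_\gamma(R)=\sum_{x\in R}w_\gamma(x)$. A gate $\gamma$ *holds in* $S\subseteq V$ if
$$w_\gamma(In(\gamma)\cap S)+\sum_{\substack{\delta\text{ child of }\gamma\\ \delta\text{ holds in }S}}\omega_\delta\ \ge\ \theta_\gamma .$$
The set $S$ *supports* $a$ if the root gate of $a$ holds in $S$.

Support is preserved when $S$ is enlarged. A set $X\subseteq V$ is *unfounded* in the network if $V\setminus X$ supports no atom of $X$.

A *derivation* is a sequence $a_0,\dots,a_q$ of distinct atoms in which each $a_p$ is supported by $\{a_0,\dots,a_{p-1}\}$. We call $p$ the *position* of $a_p$. An atom is *underivable* if it occurs in no derivation.

A *weakening* is one of three operations: raising a threshold, deleting an input from a gate, or deleting an atom. Deleting an atom removes its tree and also deletes it from the inputs of all other gates.

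**Lemma 2** The underivable atoms of a network form an unfounded set. Moreover, every derivation of a weakened network is a derivation of the original network.

**Proof.** Concatenating two derivations and dropping repeated occurrences of atoms gives a derivation, because support is monotone. Hence some derivation contains all derivable atoms. If these supported a further atom, we could append it to the derivation. This proves the first claim.

For the second claim, let $S$ be a set of remaining atoms. By induction from the leaves, a gate that holds in $S$ after a weakening also held in $S$ before it. □

Let $\mathcal P$ have only common aggregates, and let $(T,F)$ be an interpretation. We define a network $\mathcal N(T,F)$ on $V=A\setminus F$. To *attach* an object to a gate means to make it an input if it is an atom, and a child if it is a gate. Weights are $1$ unless stated otherwise. If an atom is attached to the same gate several times, its weights are added. Atoms of $F$ are never attached.

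- The root gate of $a$ has threshold $0$ if some rule with head $a$ is not blocked by $T$ and has no monotone body literal. Otherwise its threshold is $1$. Its inputs, each of weight $1$, are the atoms $x\in V$ that are the only monotone body literal of some unblocked rule with head $a$. Its children are the gates of the compound rules with head $a$.

- To the gate of a compound rule we attach its positive body atoms and the gates of its monotone aggregates. The threshold is $\infty$ if the rule is blocked by $T$, and otherwise is the number of its monotone body literals.

- To the gate of a monotone aggregate we attach the representatives of its tuples, defined next. The weights and the threshold are those of Lemma 1.

- A conjunction consisting of one atom is represented by that atom. Any other conjunction $C$ is represented by a gate with threshold $|C|$, to which its atoms are attached. A tuple with one element has the representative of that element's conjunction. A tuple with several elements is represented by a gate with threshold $1$, to which the representatives of their conjunctions are attached.

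**Proposition 3** The network $\mathcal N(T,F)$ has at most $g$ gates and the following properties.

1. A set $S\subseteq V$ supports $a\in V$ if and only if $S$ satisfies all monotone body literals of some rule with head $a$ that is not blocked by $T$.
2. A set $X\subseteq V$ is unfounded in $\mathcal N(T,F)$ if and only if it is unfounded for $\mathcal P$ with respect to $(T,F)$.
3. Enlarging $T$ or $F$ changes the network only by weakenings.

**Proof.** The gates correspond to objects counted in Definition 4. For $S\subseteq V$, omitting the atoms of $F$ does not affect whether a gate holds in $S$. Thus the gate of a conjunction $C$ holds exactly when $C\subseteq S$, and the gate of a tuple holds exactly when $S$ selects it. By Lemma 1, the gate of an aggregate holds exactly when $S$ satisfies the aggregate. The gate of a compound rule therefore holds exactly when the rule is unblocked and $S$ satisfies its monotone literals. The root takes the disjunction of these conditions and of the same conditions for the non-compound rules. This proves (1).

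Statement (2) follows from (1), since $V\setminus X=A\setminus(F\cup X)$. For (3), enlarging $F$ deletes atoms. Enlarging $T$ can only block more rules, which raises thresholds and deletes inputs of root gates. □

## 4. Finding Unfounded Atoms

Consider a network that initially has $n$ atoms and $g$ gates, and is weakened over time. Let $M=2^h$ be the least power of two with $M\ge n$. We call $i\in\{0,\dots,h\}$ a *scale*. At scale $i$ we look for unfounded sets of at most $2^i$ atoms.

### 4.1 Labels and Summaries

Each atom $a$ carries a label $\lambda(a)\in\{0,\dots,M\}$. Labels start at $0$ and never decrease.

**Definition 6 (Sound Labeling)** The labeling is *sound* if $\lambda(a)\le p$ whenever $a$ has position $p$ in some derivation.

The initial labeling is sound, and weakenings preserve soundness by Lemma 2. All positions are smaller than $M$, so under a sound labeling an atom with label $M$ is underivable.

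Let $s_i(a)=2^i\lfloor\lambda(a)/2^i\rfloor$ be the label of $a$ rounded down to a multiple of $2^i$. For each gate of $a$, we keep track of the heavy inputs whose label is at least $s_i(a)$.

**Definition 7 (Summary)** Let $\gamma$ be a gate of an atom $a$ with $\lambda(a)<M$. A *summary* of $\gamma$ consists of sets $L_0,\dots,L_h\subseteq In(\gamma)$ and integers $c_0,\dots,c_h\ge0$. Writing $\bar c_i=\max_{j\ge i}c_j$, we require for every scale $i$:

- **(S1)** $|L_i|\le 6\cdot2^i$.
- **(S2)** Every $x\in In(\gamma)$ with $\lambda(x)\ge s_i(a)$ and $w_\gamma(x)>\bar c_i$ belongs to $L_i$.
- **(S3)** If $c_i>0$, then at least $2^{i+1}$ inputs $x$ of $\gamma$ have $\lambda(x)\ge s_i(a)$ and $w_\gamma(x)\ge c_i$.

**Lemma 4** Under any sequence of label increases and weakenings, summaries of all gates of atoms with label below $M$ can be maintained in total time $O(gMh^2)$, plus $O(1)$ for each raised threshold. The totals $w_\gamma(In(\gamma))$ can be maintained within the same bound.

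**Proof.** Thresholds play no role in a summary, and a total is updated in constant time when an input is deleted. Fix a gate $\gamma$ of $a$. Its data are discarded when $a$ is deleted or receives label $M$.

*The data structure.* We always have $L_h=In(\gamma)$ and $c_h=0$, which satisfies (S1)–(S3) at scale $h$. Let $d$ be the number of inputs deleted from $\gamma$ so far. For $i<h$, an *$i$-phase* is a maximal period during which both $s_i(a)$ and $\lfloor d/2^i\rfloor$ are constant. Whenever a phase ends, so do the phases of all smaller scales.

An input $x$ may be *offered* to a scale $i<h$. The offer stays pending while $\lambda(x)<s_i(a)$. It is *accepted* as soon as $\lambda(x)\ge s_i(a)$, possibly at once. Accepting it consists of three steps:

1. Insert $x$ into $L_i$.
2. If $i>0$, offer $x$ to scale $i-1$.
3. If $|L_i|=6\cdot2^i$, *prune* $L_i$: keep its $3\cdot2^i$ heaviest members, breaking ties arbitrarily, and replace $c_i$ by the maximum of $c_i$ and the smallest weight kept. Pruning does not affect the other scales.

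When an input is deleted, we remove it from all sets $L_i$ and cancel its pending offers. When some phases end, let $j<h$ be the largest scale concerned. For all $i\le j$ we empty $L_i$, set $c_i=0$, and cancel the pending offers to scale $i$. We then offer every member of $L_{j+1}$ to scale $j$. The structure is initialized in the same way, with $j=h-1$. If a label increase both ends phases and makes pending offers acceptable, we handle the phases first.

*Correctness.* We first claim that an input is offered to scale $i$ at most once per $i$-phase. This is clear for $i=h-1$, since $L_h$ never gains members. For smaller $i$, use downward induction. The $i$-phase lies within an $(i+1)$-phase, during which $x$ is inserted into $L_{i+1}$ at most once. If this insertion precedes the $i$-phase, then $x$ can be offered to scale $i$ only at the start of the phase. Otherwise it can be offered only at the time of the insertion. This proves the claim, so no set $L_i$ receives duplicates. The same case distinction shows that every current member of $L_{i+1}$ has been offered to scale $i$ in the current $i$-phase.

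Pruning ensures (S1). We prove (S2) by downward induction on $i$. Suppose that an input $x$ has $\lambda(x)\ge s_i(a)$ and $w_\gamma(x)>\bar c_i$. Since $s_i(a)\ge s_{i+1}(a)$ and $\bar c_i\ge\bar c_{i+1}$, we have $x\in L_{i+1}$. Hence $x$ has been offered to scale $i$ in the current phase, and the offer has been accepted. Every input pruned from $L_i$ in this phase has weight at most $c_i$, so $x$ is still in $L_i$.

For (S3), a positive value of $c_i$ was set by a pruning in the current $i$-phase. At that moment, $3\cdot 2^i$ inputs had label at least $s_i(a)$ and weight at least $c_i$. Since then $s_i(a)$ has not changed, no label has decreased, and fewer than $2^i$ inputs have been deleted. At least $2^{i+1}$ such inputs remain.

*Running time.* The number of $i$-phases is at most $1+M/2^i+n/2^i\le3M/2^i$. Let $o_i$ be the total number of offers to scale $i$, with $o_h=0$. An offer to scale $i$ either results from an accepted offer to scale $i+1$, or is one of at most $|L_{i+1}|\le12\cdot2^i$ offers made directly at the start of an $i$-phase. Therefore
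$$o_i\le o_{i+1}+36M,\qquad\text{and so}\qquad \sum_{i<h}o_i\le36Mh^2 .$$

A pending offer of $x$ to scale $i$ is stored in a bucket indexed by $(x,s_i(a))$. These buckets are shared by all gates. When $\lambda(x)$ rises from $t$ to $t'$, we process the buckets $(x,t+1),\dots,(x,t')$. There are $nM\le gM$ buckets, and each is processed at most once.

The buckets, the sets $L_i$, and the pending offers of each gate and scale are doubly linked lists with cross pointers. Each input of $\gamma$ has, for each scale, a pointer to its entry or pending offer. Thus storing, cancelling or accepting an offer, and removing an entry, take constant time apart from pruning and from the further offers already counted. A pruning takes time $O(2^i)$ by linear-time selection (Blum, Floyd, Pratt, Rivest, & Tarjan, 1973). We charge it to the $3\cdot2^i$ entries that it removes.

Finally, initializing the pointers of an input, deleting an input, and determining $j$ each take time $O(h)$. Each of these happens $O(M)$ times for $\gamma$. The total is $O(Mh^2)$ per gate. □

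### 4.2 Estimating a Gate

Fix a scale $i$ and put $k=2^i$. Let $\gamma$ be a gate with a summary, and let $c=\bar c_i$ be taken from that summary. For a set $Y\subseteq V$, to be thought of as the atoms not yet derived, define
$$e_\gamma(Y)=w_\gamma(In(\gamma))-kc-\sum_{x\in In(\gamma)\cap Y}(w_\gamma(x)-c)^+ ,$$
where $z^+=\max(z,0)$. We say that $\gamma$ *passes for* $Y$ if
$$e_\gamma(Y)+\sum_{\substack{\delta\text{ child of }\gamma\\ \delta\text{ passes for }Y}}\omega_\delta\ \ge\ \theta_\gamma .$$
A gate that passes for $Y$ also passes for every subset of $Y$.

**Example 2** Let $\gamma$ have inputs $x_1$ and $x_2$ of weights $9$ and $7$, and one hundred further inputs of weight $2$. For $k=c=2$, the estimate starts from $216-4=212$. It loses $7$ if $x_1\in Y$ and loses $5$ if $x_2\in Y$. It does not depend on which of the other hundred inputs are in $Y$.

The next lemma compares the estimate with the true weight in both directions. The first comparison uses the fact that only a few atoms fit into a short stretch of a derivation.

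**Lemma 5** Let the labeling be sound, let $\gamma$ be a gate of an atom $a$ with $\lambda(a)<M$, and let $Y\subseteq V$.

1. Suppose that $a$ has position $p<s_i(a)+k$ in a derivation, and that the set $S$ of atoms preceding $a$ is disjoint from $Y$. If $\gamma$ holds in $S$, then $\gamma$ passes for $Y$.
2. Suppose that $X\subseteq Y$ and $|X|\le k$. If $\gamma$ passes for $Y$, then $\gamma$ holds in $V\setminus X$.

**Proof.** Every $R\subseteq In(\gamma)$ satisfies
$$w_\gamma(R)=\sum_{x\in R}\min(w_\gamma(x),c)+\sum_{x\in R}(w_\gamma(x)-c)^+ .\tag{$*$}$$

(1.) Take $R=In(\gamma)\setminus S$. We show that the first sum in $(*)$ is at least $kc$. This is trivial if $c=0$. Otherwise $c=c_j>0$ for some $j\ge i$. By (S3), at least $2^{j+1}$ inputs have weight at least $c$ and label at least $s_j(a)$. By soundness, those among them that belong to $S$ occupy distinct positions in the interval $[s_j(a),p)$. Since
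$$p<s_i(a)+2^i\le s_j(a)+2^j ,$$
fewer than $2^j$ of them belong to $S$. Hence $R$ contains at least $2^j\ge k$ inputs of weight at least $c$, as required.

Moreover, $R\supseteq In(\gamma)\cap Y$. So $(*)$ yields
$$w_\gamma(In(\gamma)\cap S)=w_\gamma(In(\gamma))-w_\gamma(R)\le e_\gamma(Y).$$
This inequality holds for every gate of $a$, and the claim follows by induction from the leaves.

(2.) Take $R=In(\gamma)\cap X$. The first sum in $(*)$ is at most $kc$, and $R\subseteq In(\gamma)\cap Y$. Therefore
$$e_\gamma(Y)\le w_\gamma(In(\gamma))-w_\gamma(R)=w_\gamma(In(\gamma)\setminus X).$$
Again the claim follows by induction from the leaves. □

### 4.3 Sweeps

The following procedure processes the labels in increasing order, in blocks of width $k=2^i$. Estimates are taken at scale $i$.

**Procedure** $\mathrm{Sweep}(i)$. For $t=0,k,2k,\dots,M-k$:

1. Let $Y=\{x\in V\mid\lambda(x)\ge t\}$ and $B=\{a\in V\mid t\le\lambda(a)<t+k\}$.
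2. While the root gate of some $a\in B\cap Y$ passes for $Y$, remove $a$ from $Y$.
3. Raise the label of every atom of $B\cap Y$ to $t+k$, one atom at a time, updating the summaries.

Labels and summaries do not change during step 2. Every $a\in B$ has $s_i(a)=t$ throughout that step.

**Lemma 6** Suppose that $\mathrm{Sweep}(i)$ starts with a sound labeling. Then:

1. The labeling remains sound.
2. At the end, all atoms of every unfounded set of size at most $k$ have label $M$.
3. Given $B$, step 2 takes time $O((k+h)g_B)$, where $g_B$ is the total number of gates of atoms in $B$.

**Proof.** (1.) Consider the set $Y$ at the end of step 2. We must show that no atom of $B\cap Y$ has a position below $t+k$ in any derivation. Suppose otherwise, and let $a$ be the first atom of $B\cap Y$ in such a derivation. Its position is below $t+k$. Let $S$ be the set of atoms preceding it.

An atom $x\in S\cap Y$ would have $\lambda(x)\ge t$, and also $\lambda(x)<t+k$ by soundness. It would thus lie in $B\cap Y$, contrary to the choice of $a$. So $S\cap Y=\emptyset$. By Lemma 5(1), the root gate of $a$ passes for $Y$, contradicting the termination of step 2.

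(2.) Let $X$ be unfounded, with $|X|\le k$. We show by induction that all labels in $X$ are at least $t$ when block $t$ begins. This is clear for $t=0$. If it holds for $t$, then $X\subseteq Y$ after step 1.

Suppose that step 2 removes an atom of $X$, and let $a$ be the first one. Just before this removal, $X\subseteq Y$ and the root gate of $a$ passes for $Y$. By Lemma 5(2), $V\setminus X$ supports $a$, which is impossible. So all atoms of $X\cap B$ receive label $t+k$, and the other atoms of $X$ already have at least this label. The last block gives the claim.

(3.) We represent $Y$ implicitly, by the labels and by marks on the removed atoms. For each gate $\gamma$ of an atom in $B$, we compute $c=\bar c_i$ in time $O(h)$. By (S2), every nonzero term of the sum in $e_\gamma(Y)$ comes from an input in $L_i$. By (S1), we can therefore compute $e_\gamma(Y)$ in time $O(k)$. Within the same time, we register $\gamma$ with each atom of $B$ that contributes a nonzero term. We then evaluate the trees from the leaves up, storing for each gate the left-hand side of its passing condition.

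When $x$ is removed from $Y$, we increase the stored value of each gate registered with $x$ by the term that $x$ contributed. When a gate starts to pass, we add its weight to the value of its parent or, if it is a root, put its atom on a queue for removal. Each registration is used at most once, and each gate starts to pass at most once. □

### 4.4 The Search Procedure

We try the scales in increasing order, and stop when enough atoms have been found to pay for the work.

**Procedure** $\mathrm{Search}$. For $i=0,\dots,h$:

1. Run $\mathrm{Sweep}(i)$.
2. Let $Z=\{a\in V\mid\lambda(a)=M\}$. If $|Z|>2^{i-1}$, return $Z$.

If no scale returns a set, return $\emptyset$. Labels and summaries are kept from one call to the next.

**Theorem 7** Let a threshold network initially have $n$ atoms and $g$ gates. Consider a sequence of weakenings and calls of Search in which each returned set is deleted before the next call, and no call follows one that returns $\emptyset$. Then:

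1. Each call returns only underivable atoms.
2. A call returns $\emptyset$ only if the network has no nonempty unfounded set.
3. The total time is $O(ng\log^2n)$, plus $O(1)$ for each raised threshold.

**Proof.** (1.) The labeling is always sound, by Lemmas 2 and 6(1).

(2.) Let $X$ be a nonempty unfounded set, and let $i$ be the least scale with $|X|\le2^i$. Then $|X|>2^{i-1}$. If the call reaches scale $i$, Lemma 6(2) gives $X\subseteq Z$. So the call returns a nonempty set at scale $i$ or earlier.

(3.) Lemma 4 accounts for the summaries. Fix a scale $i$, and let $k=2^i$. A call that runs $\mathrm{Sweep}(i)$ is either the last call or returns more than $k/2$ atoms, which are then deleted. Thus $\mathrm{Sweep}(i)$ runs at most $2n/k+1\le3M/k$ times.

We count how often a fixed atom $a$ belongs to $B$ during these sweeps. Each time, either its label is raised, or it belongs to no later set $B$ of the same sweep. The first case increases $\lfloor\lambda(a)/k\rfloor$, so it occurs at most $M/k$ times. The second case occurs at most once per sweep. Hence $a$ belongs to $B$ at most $4M/k$ times at scale $i$. By Lemma 6(3), all executions of step 2 together take time
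$$O\Big(\sum_{i=0}^{h}\frac{M}{2^i}\,(2^i+h)\,g\Big)=O(gMh).$$

At the start of a sweep, we distribute the atoms among its blocks in time $O(M)$. An atom whose label is raised moves to the next block in constant time, and $Z$ is computed in time $O(M)$. There are $O(M)$ sweeps and at most $nM$ label increases, so this work takes time $O(M^2)$. Since $M<2n\le2g$, the claimed bound follows. □

## 5. The Complexity of the Well-Founded Semantics

We can now combine Search with the derivation of true atoms.

**Theorem 8** Let $\mathcal P$ be a ground $\mathrm{LP}^{\mathcal A}_{m,a}$ program all of whose aggregates are common. Then $WF(\mathcal P)$ can be computed deterministically in time
$$O\big(m+ng\log^2n+m_\times\log(mK)\big).$$
In particular, the time is $O(m+ng\log^2 n)$ if #times does not occur.

**Proof.** We apply Lemma 1, set $T=F=\emptyset$, and build $\mathcal N(\emptyset,\emptyset)$. We then repeat the following steps.

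1. While some rule has its head outside $T$ and all its body literals true in $(T,F)$, add its head to $T$.
2. Update the network to $\mathcal N(T,F)$, and call Search.
3. If Search returns $\emptyset$, output $(T,F)$ and stop. Otherwise add the returned atoms to $F$.

*Correctness.* We maintain the invariant $(T,F)\subseteq WF(\mathcal P)$, which implies that $T$ and $F$ are disjoint. By Proposition 3(3), the updates in step 2 are weakenings. They delete the previously returned atoms, so Theorem 7 applies.

An atom added in step 1 belongs to $\mathcal T_{\mathcal P}(T,F)$. The atoms added in step 3 are underivable, so they belong to $GUS_{\mathcal P}(T,F)$ by Lemma 2 and Proposition 3(2). Monotonicity gives
$$\mathcal W_{\mathcal P}(T,F)\subseteq\mathcal W_{\mathcal P}(WF(\mathcal P))=WF(\mathcal P),$$
so both kinds of addition preserve the invariant. Every round except the last enlarges $F$, and hence the algorithm stops.

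At that point, step 1 ensures $\mathcal T_{\mathcal P}(T,F)\subseteq T$. Let $X$ be unfounded with respect to $(T,F)$. Then $X\setminus F$ is also unfounded, directly by Definition 1. It is a subset of $V$, so it is empty by Proposition 3(2) and Theorem 7(2). Thus $GUS_{\mathcal P}(T,F)\subseteq F$, and $\mathcal W_{\mathcal P}(T,F)\subseteq(T,F)$. By monotonicity, all iterates of $\mathcal W_{\mathcal P}$ from $(\emptyset,\emptyset)$ are contained in $(T,F)$. Together with the invariant, this gives $(T,F)=WF(\mathcal P)$.

*Running time.* For each of the two sets $T$ and $A\setminus F$, we maintain:

- for every element, the number of its atoms missing from the set;
- for every tuple, the number of its elements with no missing atom;
- for every aggregate, the total weight of the selected tuples.

The first set only grows and the second only shrinks. Thus each occurrence of an atom, each element and each tuple changes status at most once for each set. All updates take time $O(m)$. They reveal when a literal becomes true and when a rule becomes blocked. With a counter of the not yet true literals of each rule, all executions of step 1 take time $O(m)$.

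To update the root gates, we count for each pair $(a,x)$ the unblocked rules with head $a$ whose only monotone literal is $x$. For each $a$, we also count the unblocked rules with head $a$ and no monotone literal. Building the network and identifying all weakenings then take time $O(m+n^2)$, and each threshold is raised at most once. Lemma 1 and Theorem 7(3) account for the remaining work. □

**Corollary 9** Let $\mathcal P$ be a ground program whose aggregates are common and do not use #times.

1. If $m\ge ng$, then $WF(\mathcal P)$ is computable in time $O(m\log^2n)$.
2. If $\mathcal P$ has $O(n)$ rules and $O(n)$ occurrences of monotone aggregates, all flat, then $WF(\mathcal P)$ is computable in time $O(m+n^2\log^2n)$.

**Proof.** Both statements follow from Theorem 8. In the second, $g=O(n)$ by Definition 4. □

## 6. Further Aggregates

We now enlarge the language in two ways. The first covers all of $\mathrm{LP}^{\mathcal A}_{m,a}$, and the second admits some nonmonotone aggregates.

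### 6.1 Arbitrary Monotone and Antimonotone Aggregates

Call an aggregate *opaque* if it is known to be monotone, or known to be antimonotone, and is accessed through a procedure deciding whether a given set of atoms satisfies it. A monotone opaque aggregate is counted in item 3 of Definition 4 but contributes nothing to item 4.

**Theorem 10** Let $\mathcal P$ be a ground program whose aggregates are common or opaque. Then $WF(\mathcal P)$ can be computed within the time of Theorem 8, plus the time for $O(n(d+1))$ evaluations of each occurrence of an opaque aggregate mentioning $d$ atoms.

**Proof.** Represent a monotone opaque aggregate $\ell$ by a leaf gate without a summary. Let this gate hold in $S$ if $S\models\ell$, and pass for $Y$ if $V\setminus Y\models\ell$. Lemma 2 and Proposition 3 are unaffected. Both parts of Lemma 5 hold for the new leaves by monotonicity: in the first part $S\subseteq V\setminus Y$, and in the second $V\setminus Y\subseteq V\setminus X$. Hence the correctness proofs go through unchanged.

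In step 2 of a sweep, we evaluate $\ell$ initially and whenever one of its atoms leaves $Y$. This gives at most $d+1$ evaluations each time the atom owning the gate belongs to $B$. By the proof of Theorem 7, that happens at most $\sum_i4M/2^i\le8M$ times.

In the algorithm of Theorem 8, we evaluate each opaque aggregate on $T$ and on $A\setminus F$ initially, and again whenever one of its atoms changes status. This adds $O(d+1)$ evaluations. □

For polynomial-time aggregate functions, Theorem 10 implies the polynomial-time computability of the well-founded model proved by Alviano et al. (2011).

### 6.2 Sums with Weights of Both Signs

A *signed sum* is a flat #sum aggregate whose tuples have arbitrary integers as first components. It need not be monotone or antimonotone, so Definition 1 does not apply directly. We give it a meaning through the translation of Pelov, Denecker, and Bruynooghe (2003).

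An *implicant* of a signed sum is an interpretation $(T',F')$ in which the sum is true. We identify it with the conjunction of the atoms of $T'$ and the negations of the atoms of $F'$. Let $\mathcal P^*$ be obtained from $\mathcal P$ by replacing each signed sum in each rule by one of its minimal implicants, in all possible ways. If the other aggregates are common, then $\mathcal P^*$ is an $\mathrm{LP}^{\mathcal A}_{m,a}$ program, which we consider over the atoms $A$. It may be exponentially larger than $\mathcal P$, but we need not construct it.

**Theorem 11** Let $\mathcal P$ be a ground program whose aggregates are common aggregates or signed sums. Then $WF(\mathcal P^*)$ can be computed within the time of Theorem 8. The parameters are those of $\mathcal P$, with signed sums counted as monotone aggregates in Definition 4.

**Proof.** Consider a signed sum. Add up the weights belonging to each atom, remove a strict comparison, and change signs if the comparison is $\le$. Then $S$ satisfies the sum exactly when $u(S)-v(S)\ge\theta$. Here $u$ and $v$ are non-negative weight functions on $A$ with disjoint supports $A_u$ and $A_v$.

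The minimum of $u(S)-v(S)$ over $T'\subseteq S\subseteq A\setminus F'$ is attained at $S=T'\cup(A_v\setminus F')$. Hence $(T',F')$ is an implicant exactly when
$$u(T')-v(A\setminus F')\ge\theta .$$

It follows that some minimal implicant has all its literals true in $(T,F)$ if and only if $u(T)-v(A\setminus F)\ge\theta$. We maintain this quantity by a counter. Thus step 1 of the algorithm of Theorem 8 can be carried out for $\mathcal P^*$ in total time $O(m)$.

Next, let $S\subseteq A$. We claim that some minimal implicant $(T',F')$ has $T'\subseteq S$ and $F'\cap T=\emptyset$ if and only if $u(S)\ge\theta+v(T)$. If such an implicant exists, then
$$u(S)-v(T)\ \ge\ u(T')-v(A\setminus F')\ \ge\ \theta .$$
Conversely, suppose that $u(S)\ge\theta+v(T)$. The pair $(S\cap A_u,\ A_v\setminus T)$ is an interpretation, because the supports are disjoint. It is an implicant by the criterion above, and any minimal implicant contained in it is as required.

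We therefore build the network from $\mathcal P$ as in Section 3, treating the signed sum as a monotone aggregate. Its gate has inputs $A_u\setminus F$, weights $u$, and threshold $\theta+v(T)$. The implicants of different sums in a rule are chosen independently. Hence the claim shows that Proposition 3(1), and with it Proposition 3(2), holds for this network and the program $\mathcal P^*$.

Enlarging $T$ only raises the new thresholds, $O(m)$ times in total. So Proposition 3(3) holds as well, and the proof of Theorem 8 applies. □

## 7. Related Work

For aggregate-free programs, the alternating fixpoint of Van Gelder (1993) takes time $O(nm)$. Berman et al. (1995) obtained $O(m+n^{4/3}r^{2/3})$ for programs with $r$ rules and at most two positive atoms per body. Lonc and Truszczyński (2001) obtained $O(m+n^2)$ for at most one positive atom per body. Our outer loop follows Lonc and Truszczyński, who observed that any nonempty set of unfounded atoms suffices in each round and that true atoms can be derived incrementally. On their class we have $g=n$, so Theorem 8 is within a factor $\log^2 n$ of their bound. We claim no improvement on either of these two classes.

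The closest algorithmic result is the $O(n^2)$ algorithm of Chatterjee and Henzinger (2012) for Büchi games on $n$ vertices, which builds on a decomposition of Henzinger, King, and Warnow (1999). From it we take the plan of searching at doubling scales and charging a search to the vertices removed. Its sparse subgraphs rely on each vertex being an AND or an OR vertex. Such a vertex fails either when one of its inputs is lost or only when all of them are. A threshold gate may lie anywhere between these cases, and its inputs have different weights. Our sparse representation is therefore a different one, and depends on the labels.

Increasing labels that bound the depth of a derivation are familiar from Even and Shiloach (1981) and from the progress measures of Jurdziński (2000). Bender, Fineman, Gilbert, and Tarjan (2016) detect cycles incrementally in time $O(n^2\log n)$ using the following observation at all scales: a vertex with many predecessors of high label must itself come late in a topological order. The counting argument in Lemma 5(1) adapts this observation to derivations, and our buckets of pending offers resemble their buckets of arcs. The expression $kc+\sum_x(w(x)-c)^+$ is the standard upper bound on a sum of $k$ weights (Bertsimas & Sim, 2003; Ogryczak & Tamir, 2003). What we add is a choice of $c$ for which the same expression is also a lower bound on the weight missing from a derivation, together with a way of maintaining that choice.

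Answer set solvers treat weight constraints natively when checking for unfounded sets (Simons et al., 2002; Gebser, Kaminski, Kaufmann, & Schaub, 2009). We know of no worst-case bound below $O(nm)$ for computing the well-founded model by these methods.

### 7.1 Comparison with the Work of Alviano et al. (2011)

On $\mathrm{LP}^{\mathcal A}_{m,a}$ programs, we compute exactly the model defined by Alviano et al. Their results about it therefore apply to our output. In particular, it is contained in every answer set (their Theorem 16). It also agrees with the well-founded model of Pelov et al. (2007) for ultimate and bound approximating aggregates (their Corollary 25).

The difference lies in the computation. Their proof of Theorem 21 determines the whole greatest unfounded set in every round. We may determine only part of it, and we keep labels and summaries between rounds. The saving is amortized over the entire computation: a single call of Search is not claimed to be faster than a linear-time unfounded-set check.

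Alviano et al. also compile aggregates into standard rules. Their compilation introduces auxiliary atoms for the tuples of each aggregate, so the program of Example 1 acquires $\Omega(p^2)$ atoms. Even a bound quadratic in the number of atoms would then be of order at least $p^4$. Treating the aggregates directly gives $O(p^2\log^2p)$.

## 8. Conclusion

We have sharpened the tractability theorem for the well-founded semantics of ground $\mathrm{LP}^{\mathcal A}_{m,a}$ programs. For common aggregates, the model is computable in time $O(m+ng\log^2n)$, after a preprocessing step for products. The lengths of rule bodies and of flat aggregates thus enter the bound only through the additive term $m$. On programs with $g=O(n)$ and quadratic size, this replaces a cubic bound by one that is nearly linear in the input. The same bound holds for flat sums with weights of both signs.

The result gives no improvement when $g=\Theta(m)$. This happens, for instance, for programs made of short compound rules, or of monotone aggregates whose elements are mostly conjunctions of two atoms. The algorithm has not been implemented, and its practical behavior remains to be studied.
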